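# Limits of Group Invariant Features: Relative Error Needs Linearly Many Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mroueh, Voinea and Poggio represent a signal by the cumulative distributions of its projections on group-transformed templates. They prove that $O(\log N)$ random templates approximate a Haar-integration kernel on $N$ points with small additive error. We show that this cannot be improved to relative error, even if the templates are optimized for the data. We construct exponentially many pairs of orbits such that every template resolves only a bounded number of them. As a result, the optimal number of templates for constant distortion is $\Theta(N)$, already for cyclic shifts. For groups of order at most $q$ and large $N$, it is $q\log N$ up to powers of $\log q$. In classification, $\Theta(N)$ templates are needed to approach the margin of the kernel, whatever nonlinearity is pooled.

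## 1 Introduction

A standard way to make a representation invariant is to project the signal on all transformations of a template and pool the responses. The transformed templates must be stored and applied, so their number governs the cost of the method. This paper determines how many templates are needed to retain the geometry of the kernel that the method approximates.

### 1.1 Pooled Templates and Invariant Kernels

**The kernel.** Let $G\le O(d)$ be compact and let $g$ be Haar distributed on $G$. For a signal $x$ and a template $t$, put
$$\psi(x,t,\tau)=\mathbb P_g(\langle gx,t\rangle\le\tau).$$
Mroueh, Voinea and Poggio [1] study the kernel
$$K(x,z)=\mathbb E_t\int_{-s}^s\psi(x,t,\tau)\psi(z,t,\tau)\,d\tau$$
on unit vectors, where $t$ has a rotation-invariant law with $\|t\|\le s$. Their feature map $\Phi$ samples $m$ templates, samples group elements, and discretizes $\tau$.

**The additive guarantee.** Theorem 2 of [1], a result of Johnson–Lindenstrauss type, approximates $K$ within $\pm\varepsilon$ on $N$ points with $m=O(\varepsilon^{-2}\log N)$. It gives no separation for pairs whose squared kernel distance is below $\varepsilon$. The Johnson–Lindenstrauss lemma itself [4] preserves every distance up to a factor.

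**Two questions.** Anselmi, Rosasco and Poggio [2] prove a similar additive bound, point out this difference, and ask for distance-preserving constructions. Remark 4 of [1] asks how well templates chosen from the data can do. We consider both questions together: can well-chosen templates achieve relative error?

### 1.2 Contributions

1. We construct $e^{\Omega(d)}$ pairs of orbits in $\mathbb R^d$ with the following property. Every template, on all but $O(1)$ pairs, gives response distributions whose total variation distance is exponentially smaller than the kernel distance (Theorem 1).
2. We deduce that $\Theta(N)$ data-dependent templates are necessary and sufficient for constant distortion on $N$ points. The lower bound holds in dimension $O(\log N)$, and also for cyclic shifts of longer signals (Theorem 2).
3. We show that the logarithmic dependence on $N$ survives for finite groups, at an unavoidable cost of nearly the order of the group (Theorem 3).
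4. We give a classification problem on $N$ orbits for which $\Theta(N)$ templates are needed to compete with the kernel, even with learned templates and nonlinearities (Theorem 4).

Throughout, $c,C>0$ are absolute constants that may change from one occurrence to the next.

## 2 From Feature Maps to Distances Between Orbits

Let $\gamma\sim\mathcal N(0,I_d)$. A *bank* is any list $T=(t_1,\dots,t_m)$ of vectors in $\mathbb R^d$. Define
$$D_t(x,z)=\int_{\mathbb R}\big(\psi(x,t,\tau)-\psi(z,t,\tau)\big)^2d\tau,\qquad \rho^2=\mathbb E_\gamma D_\gamma,\qquad \rho_T^2=\frac1m\sum_{j=1}^mD_{t_j}.$$
Both $\rho$ and $\rho_T$ are pseudometrics, and $D_{\alpha t}(x,z)=D_t(\alpha x,\alpha z)=\alpha D_t(x,z)$ for $\alpha\ge0$.

Put $\lambda=\mathbb E\|t\|/\mathbb E\|\gamma\|$. For $a,b\in[-s,s]$ we have $\int_{-s}^s1_{a\le\tau}1_{b\le\tau}\,d\tau=s-\frac{a+b}2-\frac{|a-b|}2$. With rotation invariance and homogeneity, this gives
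$$K(x,z)=s-\frac{\lambda}{\sqrt{2\pi}}\,\mathbb E_g\|gx-z\|,\qquad K(x,x)+K(z,z)-2K(x,z)=\lambda\rho(x,z)^2.\tag{1}$$
Thus $\rho$ is the kernel distance, up to scale. Likewise, $\rho_T(x,z)$ is the limit of $\|\Phi(x)-\Phi(z)\|$ as the numbers of bins and group samples grow.

The *distortion* of $T$ on a dataset is the least $\Lambda$ such that, for some $\alpha>0$, all pairs of data points satisfy
$$\alpha\rho\le\rho_T\le\Lambda\alpha\rho.$$
Templates may have any length, so this definition already allows arbitrary nonnegative weights on them.

To cover other forms of pooling, define
$$\mathrm{TV}_t(x,z)=\sup_{\|\sigma\|_\infty\le1}\big|\mathbb E_g\sigma(\langle gx,t\rangle)-\mathbb E_g\sigma(\langle gz,t\rangle)\big|,\qquad \mathrm{KS}_t(x,z)=\sup_\tau|\psi(x,t,\tau)-\psi(z,t,\tau)|,$$
where $\sigma$ ranges over Borel functions. Both quantities are unchanged by rescaling $t$, and $\mathrm{KS}_t\le\mathrm{TV}_t$. The sliced metric of [2] is $\kappa=\mathbb E_\gamma\mathrm{KS}_\gamma$.

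## 3 A Hard Family of Orbits and Tight Bounds on the Number of Templates

Proofs are in the appendix. We begin with the example behind our main lower bounds.

**Theorem 1 (Each template resolves boundedly many pairs).** *There is an absolute constant $J$ such that the following holds for every $d\ge C$. There are a compact abelian group $G\le O(d)$, a number $\eta\ge e^{-Cd}$, and $M\ge e^{cd}$ pairs of unit vectors $(x_a,z_a)$ such that:*

1. *For every $a$, we have $\rho(x_a,z_a)\ge\eta$, $\ \kappa(x_a,z_a)\ge\eta$ and $\min_g\|gx_a-z_a\|\ge c/d$.*
2. *For every $t\in\mathbb R^d$, at most $J$ indices $a$ satisfy $\mathrm{TV}_t(x_a,z_a)>e^{-d}\eta$.*

We say that $t$ *resolves* the exceptional pairs in part 2. In the construction, each pair has its own small set of weak coordinates. A template can resolve the pair only if its smallest coordinates mostly avoid that set, and no template does this for many pairs at once. A Gaussian template amplifies exactly the weak coordinates only rarely, but the gain on that event outweighs its small probability.

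**Remark 1.**

1. Among any $N/2$ of these pairs, a bank with $m<N/(2J)$ leaves one unresolved. On that pair $\frac1m\sum_j\mathrm{KS}_{t_j}\le e^{-d}\kappa$. So no choice of templates turns the additive theorem of [2] into a relative one.
2. For any distribution on banks of size $m$, some pair is resolved with probability at most $Jm/M$. Data-independent banks therefore need $e^{\Omega(d)}$ templates for two points.
3. The same pairs have distance at least $\eta$ under a Haar-integrated Gaussian kernel, by (3) and (7) below. Hence the group-averaged Fourier features of [3] collapse in the same way.

**Theorem 2 (The optimal number of templates is linear).** *Let $N\ge3$.*

1. *For every $d\ge C\log N$, there are a compact abelian group $G\le O(d)$ and at most $N$ unit vectors on which every bank with $m<cN$ has distortion at least $e^{d/2}$.*
2. *For some $q\le N^{C\log N}$, there are at most $N$ unit vectors in $\mathbb R^q$, with $G$ the group of cyclic shifts, on which every bank with $m<cN$ has distortion at least $N$.*
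3. *For every compact $G\le O(d)$, every $N$ points and every $\varepsilon\in(0,1)$, some bank with $m\le CN/\varepsilon^2$ has distortion at most $1+\varepsilon$.*

For the trivial group, $D_t(x,z)=|\langle x-z,t\rangle|$, and $O(\log N)$ templates give constant distortion. The obstruction therefore comes from pooling. The next theorem measures it in terms of the size of the group.

**Theorem 3 (Finite groups).**

1. *Let $G$ have order $q$ and let $\varepsilon,\delta\in(0,1)$. Given $N\ge2$ points, take $m\ge C\varepsilon^{-2}q\log(2q)\log(N/\delta)$ independent standard Gaussian templates. With probability at least $1-\delta$, all pairs satisfy $|\rho_T^2-\rho^2|\le\varepsilon\rho^2$.*
2. *Let $q\ge4$ be a power of two and let $\log N\ge C\log^2q$. There are an orthogonal group of order $q$ and at most $N$ points in the unit ball on which every bank of distortion at most $2$ has*
$$m\ge \frac{c\,q\log N}{\log^4q}.$$

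**Remark 2.** These bounds count templates. The output dimension can always be reduced afterwards by a random projection, but the templates must still be applied. The constants in Theorem 1 are extremely large, so that theorem and its consequences are asymptotic statements. We do not determine the optimal dependence on $\varepsilon$.

## 4 Learning with Few Templates

The loss of small distances also affects classification. Consider predictors of the form
$$f(x)=b+\sum_{j=1}^m\int_G\sigma_j(\langle x,gt_j\rangle)\,d\mu_j(g),\qquad \operatorname{size}(f)=\sum_{j=1}^m\|\sigma_j\|_\infty.\tag{2}$$
The bias $b$, the templates $t_j$, the bounded Borel functions $\sigma_j$ and the probability measures $\mu_j$ on $G$ are arbitrary. This class contains every linear predictor $\langle w,\Phi(x)\rangle$ of [1], for any numbers of bins and group samples, with size at most $\sqrt{3s}\,\|w\|$.

Take the first $N/2$ pairs of Theorem 1, where $N\le2M$ is even. Draw $a$ uniformly and $g$ from Haar measure, and output $(gx_a,+1)$ or $(gz_a,-1)$ with equal probability. In the terminology of [1], this is an invariant distribution with a core set of at most $N$ points.

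Let $\mathcal E(f)=\mathbb E(1-yf(x))_+$ be the hinge risk. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$, with $s=1$ and templates uniform on the sphere.

**Theorem 4 (Templates needed to attain the kernel margin).** *Put $B=Nd^{1/4}/\eta$.*

1. *Some $f\in\mathcal H_K$ of norm at most $B$ has $\mathcal E(f)=0$.*
2. *Some predictor (2) with $m\le CN$ and size at most $2B$ has $\mathcal E(f)=0$.*
3. *Every predictor (2) of size at most $e^{d/2}B$ has $\mathcal E(f)\ge1-2Jm/N-e^{-d/4}$.*

The zero function has risk $1$. So with $o(N)$ templates, even an exponentially larger weight budget gives asymptotically no improvement on it. This is a limit on approximation, and more training data does not remove it.

## 5 Relation to Previous Work

**Invariant random features.** The closest results are the additive approximation theorems of [1, 2, 3]. Mei, Misiakiewicz and Montanari [14] quantify the benefit of invariance for randomly drawn features in high dimension. Our lower bounds allow the templates to be chosen after seeing the data and the labels.

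**Relative error for kernel distances.** Chen and Phillips [7] obtain relative error for the Gaussian kernel distance between single points. Cheng, Jiang, Wei and Wei [8] extend this to analytic shift-invariant kernels. They also show that randomly sampled Fourier features fail for the Laplacian kernel on nearly coincident points, a lower bound that does not address optimized features. For distances between point sets, Phillips and Tai [9] obtain relative error with an additive remainder.

By (1), $\rho^2$ is a multiple of the energy distance between orbit measures. Its representation by one-dimensional projections is known; see [10]. Theorem 2 is similar in spirit to the impossibility of dimension reduction in $\ell_1$ [11], but the proof is unrelated.

**Bilipschitz invariants.** Work on max filtering and sorting [12, 13] compares features with the quotient metric $\min_g\|gx-z\|$. We compare a finite bank with its own infinite-template limit, so all the distortion is due to the number of templates.

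**Borrowed tools.** Theorem 2(3) and Theorem 4(2) are direct applications of the sparsification theorem of de Carli Silva, Harvey and Sato [5], which extends [6]. Lemma 1 is a standard random sampler construction. The proof of Theorem 3 uses three classical ideas:

- Fourier lower bounds for distance matrices of separated points, as in [15];
- the even and odd vertices of a cube, familiar from discrete tomography;
- a randomized form of Babai's nearest-plane rounding [16].

## A Proofs of Theorems 1 and 2

For a pair $x,z$, write $\Delta_t(\omega)=\mathbb E_ge^{\mathrm i\omega\langle gx,t\rangle}-\mathbb E_ge^{\mathrm i\omega\langle gz,t\rangle}$. Averaging over a Gaussian template gives
$$\mathbb E_\gamma|\Delta_\gamma(\omega)|^2=\mathbb E_g\big[e^{-\omega^2\|gx-x\|^2/2}+e^{-\omega^2\|gz-z\|^2/2}-2e^{-\omega^2\|gx-z\|^2/2}\big].\tag{3}$$
Let $F=\psi(x,t,\cdot)-\psi(z,t,\cdot)$. Integration by parts gives $\Delta_t(\omega)=-\mathrm i\omega\int e^{\mathrm i\omega\tau}F(\tau)\,d\tau$. Using Plancherel's theorem and $|F|\le1$, we obtain
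$$|\Delta_t(\omega)|\le|\omega|\int|F|,\qquad D_t=\frac1\pi\int_0^\infty\frac{|\Delta_t(\omega)|^2}{\omega^2}\,d\omega,\qquad D_t\le\int|F|\le\mathbb E_g|\langle g(x-z),t\rangle|.\tag{4}$$
In particular, $\rho(x,z)^2\le\|x-z\|$.

Let $L\ge400$ be a large absolute integer, fixed at the end of the proof of Theorem 1. Put $k=\lfloor(d-1)/2\rfloor$, and take $d$ large enough that $k\ge20L$. Set $M=\lfloor e^{k/(16L)}\rfloor$ and $J=16L$.

**Lemma 1.** *There are sets $S_1,\dots,S_M\subset[k]$, each of size $\lfloor20k/L\rfloor$, with the following property. For every $U\subset[k]$ of size $\lceil k/10\rceil$, fewer than $J$ indices $a$ satisfy $|S_a\cap U|<k/(2L)$.*

*Proof.* Put each element in each set independently with probability $10/L$. By Chernoff's bound, the probability that some set has more than $20k/L$ elements is at most $Me^{-10k/(3L)}\le e^{-3k/L}$.

For fixed $U$ and $a$, the intersection has mean size at least $k/L$, so it is smaller than $k/(2L)$ with probability at most $e^{-k/(8L)}$. The probability that some $U$ has $J$ such indices is at most $2^kM^Je^{-Jk/(8L)}\le(2/e)^k$.

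The two failure probabilities sum to less than one. Take a successful outcome and enlarge the sets to the stated size. ∎

**The construction.** Write $\mathbb R^d=\mathbb C^k\oplus\mathbb R^{d-2k}$. The group
$$G=\{\zeta\in\mathbb C^k:\ |\zeta_i|=1\text{ for all }i,\ \ (\zeta_1\cdots\zeta_k)^L=1\}$$
acts coordinatewise on $\mathbb C^k$ and trivially on the other summand. Let $r_{a,i}=L^{-1/2}$ for $i\in S_a$, and $r_{a,i}=1$ otherwise. Let $Q$ multiply the first complex coordinate by $e^{\mathrm i\pi/L}$. Define
$$x_a=r_a/\|r_a\|\in\mathbb C^k,\qquad z_a=Qx_a.$$

In this appendix $t_1,\dots,t_k$ are the complex coordinates of a template $t$. For a given pair, put
$$u_i=x_{a,i}|t_i|,\qquad R=\sum_iu_i,\qquad\varphi=\sum_i\arg t_i.$$
Then $\langle\zeta x_a,t\rangle=\sum_iu_i\cos(\arg\zeta_i-\arg t_i)$, and both response distributions are supported in $[-R,R]$.

Apply the absolutely convergent expansion $e^{\mathrm iy\cos\theta}=\sum_l\mathrm i^lJ_l(y)e^{\mathrm il\theta}$ in each coordinate, where $J_l$ is the Bessel function. The characters that survive averaging over $G$ are $(\zeta_1\cdots\zeta_k)^l$ with $l\in L\mathbb Z$. The map $Q$ multiplies such a character by $(-1)^{l/L}$. Hence
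$$\Delta_t(\omega)=2\sum_{l\in L+2L\mathbb Z}\mathrm i^{lk}e^{-\mathrm il\varphi}\prod_{i=1}^kJ_l(\omega u_i).\tag{5}$$

**Lemma 2 (An arbitrary template).** *For every $t$, all but at most $J$ pairs satisfy $\mathrm{TV}_t(x_a,z_a)\le15\sqrt L\,2^kL^{-8k/15}$.*

*Proof.* If some $t_i=0$, then (5) vanishes for every pair. Otherwise, let $U$ index the $\lceil k/10\rceil$ smallest moduli $|t_i|$. By Lemma 1, it suffices to treat a pair with $|S_a\cap U|\ge k/(2L)$.

Rescale $t$ so that $u_i\le r_{a,i}$ on $U$ and $u_i\ge r_{a,i}$ off $U$. After deleting any one coordinate, there remain:

- at least $k/(2L)-1\ge0.45k/L$ coordinates with $u_i\le L^{-1/2}$;
- at least $0.9k-20k/L-2\ge0.8k$ coordinates with $u_i\ge1$.

Let $h(w)=\min(w^L,w^{-1/2})$. Then $h(w)\le\min(1,w)^L$ and $h(w)\le\min(1,1/w)^{1/2}$. So for every $i$,
$$\prod_{j\ne i}h(\omega u_j)^2\le\min(1,\omega/\sqrt L)^{0.9k}\,\omega^{-0.8k}.$$
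The integral of the right side against $d\omega/\omega$ equals $(10/k+1.25/k)L^{-2k/5}$. Since $wh(w)^2\le1$, it follows that
$$R\int_0^\infty\prod_jh(\omega u_j)^2\,d\omega\le\sum_i\int_0^\infty\prod_{j\ne i}h(\omega u_j)^2\,\frac{d\omega}\omega\le12L^{-2k/5}.\tag{6}$$

Lemma 4 in Appendix D gives $|J_l(y)|\le2l^{-1/3}h(ey/(2l))$ for $l\ge1$. Insert this in (5) and use $|J_{-l}|=|J_l|$. Minkowski's inequality, a change of variable and (6) give
$$\sqrt R\,\|\Delta_t\|_{L^2(0,\infty)}\le4\cdot2^k\sqrt{12}\,L^{-k/5}\sum_{l=L,3L,\dots}l^{-k/3}\sqrt{2l/e}\le15\sqrt L\,2^kL^{-8k/15}.$$
In the last step we used $\sum_{n\text{ odd}}n^{1/2-k/3}\le\pi^2/8$.

By Plancherel's theorem, the difference of the two response distributions has a density with $L^2$ norm $\pi^{-1/2}\|\Delta_t\|_{L^2(0,\infty)}$. This density is supported in $[-R,R]$, so its $L^1$ norm is at most $\sqrt{2R/\pi}\,\|\Delta_t\|_{L^2(0,\infty)}$. ∎

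**Lemma 3 (The Gaussian average).** *Put $c_1=e^{-95}/5$ and $\eta=(c_1L^{-1/2})^k/(2Lk)$. Then every pair has $\rho\ge\eta$ and $\kappa\ge\eta$.*

*Proof.* Let $\omega_0=L\|r_a\|\le L\sqrt k$, which does not depend on $a$. For $t=\gamma$, the phase $\varphi$ is uniform modulo $2\pi$ and independent of the moduli. Extracting the coefficient $l=L$ in (5) gives
$$\mathbb E_\gamma|\Delta_\gamma(\omega_0)|\ge2\prod_i\mathbb E\big|J_L(Lr_{a,i}|\gamma_i|)\big|.$$
For $r\le1$, the variable $r|\gamma_i|$ has density $vr^{-2}e^{-v^2/(2r^2)}$, which is at least $e^{-9/(2r^2)}$ on $[2,3]$. Also $\sum_ir_{a,i}^{-2}\le k+L|S_a|\le21k$. By Lemma 4, $\int_2^3|J_L(Lv)|\,dv\ge1/(5\sqrt L)$. Therefore
$$\mathbb E_\gamma|\Delta_\gamma(\omega_0)|\ge2(c_1L^{-1/2})^k.\tag{7}$$

Let $\gamma'$ be the component of $\gamma$ in $\mathbb C^k$, so that $R\le\|\gamma'\|$ and $\mathbb E\|\gamma'\|\le\sqrt{2k}$. By (4),
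$$|\Delta_\gamma(\omega_0)|\le\omega_0\sqrt{2\|\gamma'\|D_\gamma}\qquad\text{and}\qquad|\Delta_\gamma(\omega_0)|\le2\omega_0\|\gamma'\|\,\mathrm{KS}_\gamma.$$
Take expectations, using Cauchy–Schwarz for the first bound and the independence of $\|\gamma'\|$ and $\mathrm{KS}_\gamma$ for the second. This gives $\mathbb E|\Delta_\gamma(\omega_0)|\le3Lk\min(\rho,\kappa)$. Comparing with (7) proves the lemma. ∎

**Proof of Theorem 1.** The bound in Lemma 2, divided by $\eta$, equals
$$30L^{3/2}k\,(2L^{-1/30}/c_1)^k.$$
Fix $L$ large enough for Lemma 4 and so that $2L^{-1/30}/c_1\le e^{-4}$. For large $d$, the ratio is at most $e^{-3k}\le e^{-d}$. This proves part 2, and Lemma 3 gives the bounds on $\rho$ and $\kappa$. Since $L$ is fixed, $M\ge e^{cd}$ and $\eta\ge e^{-Cd}$.

Finally, $\|gx_a-z_a\|^2=\sum_ix_{a,i}^2|e^{\mathrm i\theta_i}-1|^2$ for angles $\theta_i\in[-\pi,\pi]$ whose sum is an odd multiple of $\pi/L$. We have $x_{a,i}^2\ge1/(Lk)$, $\ \sum_i\theta_i^2\ge\pi^2/(L^2k)$ and $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$. So the squared distance is at least $4/(L^3k^2)$. ∎

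**Proof of Theorem 2.**

*Part 1.* Take $\lfloor(N-1)/2\rfloor\ge N/4$ of the pairs, and one unit vector $x_0\in\mathbb R^{d-2k}$. This extra point fixes the scale, through the inequality
$$D_t(x_a,z_a)\le64k^2\,\mathrm{KS}_t(x_a,z_a)^2\,D_t(x_a,x_0)\qquad\text{for all }t.\tag{8}$$

To prove (8), we may assume $R>0$. Let $Y=\langle gx_a,t\rangle$, with distribution function $H$ and a median $y_0$. The characters $\zeta_i,\bar\zeta_i$ are distinct and nontrivial, so $\operatorname{Var}Y=\frac12\sum_iu_i^2\ge R^2/(2k)$. As $|Y-y_0|\le2R$,
$$\int_{-R}^R\min(H,1-H)=\mathbb E|Y-y_0|\ge\frac{\operatorname{Var}Y}{2R}\ge\frac R{4k}.$$
The group fixes $x_0$, so $\psi(x_0,t,\cdot)$ takes only the values $0$ and $1$. Cauchy–Schwarz then gives $D_t(x_a,x_0)\ge R/(32k^2)$. Since $D_t(x_a,z_a)\le2R\,\mathrm{KS}_t(x_a,z_a)^2$, (8) follows.

If $m<N/(4J)$, some pair $a$ is resolved by no template in the bank. Suppose $\alpha\rho\le\rho_T\le\Lambda\alpha\rho$. Average (8) over the bank and use $\rho(x_a,x_0)\le\sqrt2$:
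$$\alpha\eta\le\rho_T(x_a,z_a)\le8ke^{-d}\eta\,\rho_T(x_a,x_0)\le12ke^{-d}\eta\Lambda\alpha.$$
Thus $\Lambda\ge e^d/(12k)\ge e^{d/2}$.

*Part 2.* Start from part 1 with $d=\lceil C\log N\rceil$. For an integer $P>L$, choose distinct primes $p_1,\dots,p_{k-1}\in(P,2^kP]$ by Bertrand's postulate. Put
$$\Gamma=\{\zeta\in G:\ \zeta_i^{p_i}=1\text{ for }i<k\}.$$
The coordinates $(\zeta_1,\dots,\zeta_{k-1},\prod_i\zeta_i)$ identify $G$ with $\mathbb T^{k-1}\times\mathbb Z_L$. They show that $\Gamma$ is cyclic of order $q=L\prod_ip_i$.

Round each of the first $k-1$ coordinates to the nearest $p_i$-th root of unity, keeping the product fixed. This sends Haar measure on $G$ to Haar measure on $\Gamma$. It changes the response $Y$ of $x_a$ or $z_a$ by at most $\pi k^2u_*/P$, where $u_*=\max_iu_i$.

We next show that under $G$, if $u_*>0$, every interval $I$ satisfies
$$\mathbb P(Y\in I)\le C\sqrt{|I|/u_*}.\tag{9}$$
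Write $Y=\sum_iu_i\cos\theta_i$. Choose $i$ with $u_i=u_*$ and any $j\ne i$. Haar measure is preserved by $(\theta_i,\theta_j)\mapsto(\theta_i+\beta,\theta_j-\beta)$, with $\beta$ an independent uniform angle. Given the $\theta$'s, the new response is a constant plus a sinusoid in $\beta$ of amplitude
$$A=|u_ie^{\mathrm i(\theta_i+\theta_j)}+u_j|\ge u_*|\sin(\theta_i+\theta_j)|.$$
It lies in $I$ with conditional probability at most $C\sqrt{|I|/A}$. The angle $\theta_i+\theta_j$ is uniform because $k\ge3$, and $|\sin|^{-1/2}$ is integrable. This proves (9).

So replacing $G$ by $\Gamma$ changes $\psi(x_a,t,\tau)$ and $\psi(z_a,t,\tau)$ by at most $Ck/\sqrt P$, uniformly in $a,t,\tau$. Choose $P=e^{O(d)}$ to make this at most $e^{-d}\eta$. Under $\Gamma$, every template then has $\mathrm{KS}_t\le3e^{-d}\eta$ on all but $J$ pairs. By Minkowski's inequality, every pair has
$$\rho\ge\eta-2e^{-d}\eta\,(2\sqrt{2k})^{1/2}\ge\eta/2.$$

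The coordinate characters of $\Gamma$ have the distinct orders $p_1,\dots,p_{k-1},q$, all larger than $2$. They and their conjugates are therefore distinct and nontrivial, so (8) holds for $\Gamma$. The argument of part 1 gives distortion at least $e^d/(72k)\ge N$.

For the same reason, the discrete Fourier basis gives an isometric embedding of $\mathbb C^k\oplus\mathbb Rx_0$ in $\mathbb R^q$ that carries the action of $\Gamma$ to cyclic shifts. A template in $\mathbb R^q$ acts on the data through its projection on this subspace, and a standard Gaussian projects to a standard Gaussian. The lower bound is thus preserved. Finally, $q=e^{O(d^2)}=N^{O(\log N)}$.

*Part 3.* For data $y_1,\dots,y_N$, let $A_t$ be the Gram matrix in $L^2(\mathbb R)$ of the functions $\psi(y_i,t,\cdot)-\psi(y_1,t,\cdot)$. The mean of an integrable random vector in finite dimension lies in the convex hull of its range. So $\mathbb EA_\gamma$ is a finite convex combination of matrices $A_t$.

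Theorem 5 gives a nonnegative combination of $CN/\varepsilon^2$ of these matrices lying between $\mathbb EA_\gamma$ and $(1+\varepsilon)\mathbb EA_\gamma$. Absorb the weights into the templates using $A_{\alpha t}=\alpha A_t$. Evaluating the quadratic forms on differences of coordinate vectors gives $\rho^2\le\rho_T^2\le(1+\varepsilon)\rho^2$. ∎

## B Proof of Theorem 3

**Part 1.** Fix two distinct orbits, and choose representatives at the minimal distance $\ell=\|x-z\|$. By (3),
$$\mathbb E|\Delta_\gamma(\omega)|^2\ge2/q-2e^{-\omega^2\ell^2/2}\ge1/q\qquad\text{for }\omega\ge\sqrt{2\log(2q)}/\ell.$$
By (4), the variable $X=D_\gamma/\ell$ has mean $\mu\ge1/(\pi q\sqrt{2\log(2q)})$, and
$$0\le X\le W:=\mathbb E_g|\langle g(x-z),\gamma\rangle|/\ell.$$
Jensen's inequality gives $\mathbb Ee^{W^2/4}\le\sqrt2$.

Let $b=\sqrt{8\log(11/\mu)}\ge1$. Since $W^n\le n!\,e^W\le n!\,e^{2+W^2/8}$, every integer $n\ge2$ satisfies
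$$\mathbb EX^n\le b^{n-1}\mu+\mathbb E[W^n1_{W>b}]\le b^{n-1}\mu+11\,n!\,e^{-b^2/8}\le2\,n!\,b^{n-1}\mu.$$
Apply Theorem 6 with $v=4b\mu$. The failure probability for this pair is at most $2\exp(-m\varepsilon^2\mu/(10b))$. Since $b/\mu\le Cq\log(2q)$, a union bound over pairs finishes the proof. ∎

**Part 2.** Write $q=2^{k-1}$, and let $p\ge4$ be even. Let $G$ consist of the sign vectors in $\{\pm1\}^k$ with product $1$, acting blockwise on $(\mathbb R^p)^k$. Here $x_i$ and $t_{j,i}$ denote the $i$-th blocks of a point $x$ and a template $t_j$.

Let $x'$ be $x$ with its first block negated, and let $u_i$ be the inner product of the $i$-th blocks of $x$ and $t$. The responses of $x$ and $x'$ have characteristic functions $\prod_i\cos(\omega u_i)\pm\mathrm i^k\prod_i\sin(\omega u_i)$. Thus
$$D_t(x,x')=\frac4\pi\int_0^\infty\prod_i\sin^2(\omega u_i)\,\frac{d\omega}{\omega^2}.\tag{10}$$
If the $u_i$ are independent centered Gaussians with standard deviations $s_i$, the mean of (10) is
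$$\frac4\pi2^{-k}\int_0^\infty\prod_i\big(1-e^{-2\omega^2s_i^2}\big)\frac{d\omega}{\omega^2}\le4\cdot2^{-k}\min_is_i,\tag{11}$$
because $\int_0^\infty(1-e^{-a\omega^2})\omega^{-2}d\omega=\sqrt{\pi a}$.

Put $\delta_0=2^{-k}k^{-3/2}/3000$. The dataset consists of:

- the origin;
- a $\frac12$-net of the unit sphere of each block;
- the points $x$ and $x'$, for $x$ in a $\delta_0$-net of the whole unit sphere.

It has at most $e^{Ck^2p}$ points. Given a bank of distortion at most $2$, rescale its templates so that $\hat\rho^2:=\sum_jD_{t_j}$ satisfies $\rho\le\hat\rho\le2\rho$ on the dataset.

*Step 1: the templates have bounded total length.* For $y$ supported in block $i$, we have $D_{t_j}(y,0)=\frac12|\langle y,t_{j,i}\rangle|$. So the seminorm $\sum_j|\langle y,t_{j,i}\rangle|$ is at most $4\sqrt{2/\pi}$ on the $\frac12$-net, and hence at most $8\sqrt{2/\pi}\,\|y\|$ on the whole block. Averaging over Gaussian $y$ and summing over blocks gives
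$$\sum_j\|t_j\|\le8k\sqrt p.\tag{12}$$

By the seminorm bound and (4), both $\hat\rho(x,y)^2$ and $\rho(x,y)^2$ are at most $8\sqrt k\,\|x-y\|$ for all $x,y$. Put $\beta^2=8\sqrt k\,\delta_0$. For a unit vector $x$, comparison with a nearest net point gives $\rho\le\hat\rho+4\beta$ and $\hat\rho\le2\rho+6\beta$ on the pair $(x,x')$. Squaring and using homogeneity, every pair $(x,x')$ satisfies
$$\rho^2\le2\hat\rho^2+\frac{2^{-k}\|x\|}{5k},\qquad\hat\rho^2\le8\rho^2+\frac{2^{-k}\|x\|}{5k}.\tag{13}$$

*Step 2: many templates are linearly independent in every block.* Let $V_i\subset\mathbb R^p$ be subspaces of dimension at least $p/2$, with orthogonal projections $\Pi_i$. Put $w_j=\min_i\|\Pi_it_{j,i}\|$.

Take the blocks $x_i$ to be independent standard Gaussians in $V_i$. Then
$$\mathbb Ee^{-2\omega^2\|x_i\|^2}\le(1+4\omega^2)^{-p/4}\le(1+p\omega^2)^{-1}.$$
The value $\rho(x,x')^2$ is the left side of (11) with $s_i=\|x_i\|$. Restricting that integral to $\omega\ge\sqrt{k/p}$ gives
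$$\mathbb E\rho(x,x')^2\ge\frac4{\pi e}2^{-k}\sqrt{p/k}.$$
Also by (11), $\mathbb E\hat\rho(x,x')^2\le4\cdot2^{-k}\sum_jw_j$. Since $\mathbb E\|x\|\le\sqrt{kp}$, the first inequality in (13) yields
$$\sum_jw_j\ge W_0:=\tfrac1{32}\sqrt{p/k}.$$
By (12), $\sum_j\|t_j\|\le256k^{3/2}W_0$. Hence some $j$ satisfies
$$w_j\ge\frac{W_0}{2m}+\frac{\|t_j\|}{512k^{3/2}}.\tag{14}$$

Repeat this selection $p/2$ times. Each time, take $V_i$ to be the orthogonal complement of the $i$-th blocks of the templates already selected. The selected templates are distinct. Relabel them $t_1,\dots,t_{p/2}$, and let $w_j$ be the value at the time of selection. In block $i$, Gram–Schmidt gives orthonormal vectors $e_{j,i}$ with $\langle e_{j,i},t_{j,i}\rangle\ge w_j$.

*Step 3: all selected templates respond strongly to one pair.* Build $x_i=\sum_{j\le p/2}\xi_{j,i}e_{j,i}$ by choosing the coefficients in order of $j$. Given the earlier coefficients, consider the values of $\xi_{j,i}$ that make $\langle x_i,t_{j,i}\rangle$ an odd multiple of $w_j$. They form an arithmetic progression with gap at most $2$, and later coefficients do not affect this inner product.

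Choose at random between the two values enclosing zero, with conditional mean zero. The conditional variance is at most $1$. Consequently $\mathbb E\|x_i\|^2\le p/2$, and the vector $u=(\langle x_i,t_{j,i}\rangle)_{i\le k}$ satisfies $\mathbb E\|u\|^2\le\|t_j\|^2$.

For $\omega=\pi/(2w_j)+\theta$ with $|\theta|\le1/(2\|u\|)$,
$$\prod_i\sin^2(\omega u_i)=\prod_i\cos^2(\theta u_i)\ge1-\theta^2\|u\|^2\ge\tfrac34.$$
Since $\|u\|\ge w_j$, these frequencies lie in $(0,(\pi+1)/(2w_j)]$. So (10) gives $D_{t_j}(x,x')\ge w_j^2/(5\|u\|)$. By Jensen's inequality and (14),
$$\mathbb ED_{t_j}(x,x')\ge\frac{w_j^2}{5\|t_j\|}\ge\frac{c\sqrt p}{k^2m}.$$

Summing over the selected templates gives $\mathbb E\hat\rho(x,x')^2\ge cp^{3/2}/(k^2m)$. On the other hand, (11) and (13) give $\mathbb E\hat\rho(x,x')^2\le33\cdot2^{-k}\sqrt p$. Hence $m\ge c2^kp/k^2$.

Take the largest even $p$ with $e^{Ck^2p}\le N$. The hypothesis on $N$ ensures $p\ge4$ and $p\ge c\log N/k^2$, which proves the bound. ∎

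## C Proof of Theorem 4

**Part 1.** Let $\nu_a=K(\cdot,x_a)-K(\cdot,z_a)$. The map $Q$ is orthogonal, commutes with $G$, and has $Q^2\in G$. So (1) gives $\nu_a(z_b)=-\nu_a(x_b)$. In particular,
$$2\nu_a(x_a)=\|\nu_a\|_{\mathcal H_K}^2=\lambda\rho(x_a,z_a)^2\ge d^{-1/2}\eta^2.$$

We claim that $\nu_a(x_b)\ge0$ for all $a,b$. The function $\zeta\mapsto\langle\zeta x_a,x_b\rangle$ on $\mathbb T^k$ has nonnegative Fourier coefficients, and so do its powers. Each power therefore has an average over $G$ at least as large as its average over the coset $QG$.

For unit vectors, $\|x-z\|=\sqrt2-\sum_{n\ge1}\beta_n\langle x,z\rangle^n$ with summable coefficients $\beta_n>0$. Hence $\mathbb E_g\|gx_a-x_b\|\le\mathbb E_g\|gz_a-x_b\|$, and (1) proves the claim.

The invariant function $f=\sum_{a\le N/2}2\nu_a/\|\nu_a\|_{\mathcal H_K}^2$ now satisfies $f(x_b)\ge1$ and $f(z_b)\le-1$ for all $b\le N/2$. Its norm is at most $B$ by the triangle inequality.

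**Part 2.** For a unit template $t$, let $A_t$ be the Gram matrix in $L^2[-1,1]$ of the functions $\psi(x,t,\cdot)$, with $x$ in the core set. Argue as in Theorem 2(3), using the block matrices $A_t\oplus1$. This gives $CN$ unit templates and weights $\alpha_j\ge0$ with $\sum_j\alpha_j\le2$ and $\sum_j\alpha_jA_{t_j}\succeq\mathbb EA_t$.

The vector $v$ of values of $f$ on the core set satisfies $vv^\top\preceq B^2\,\mathbb EA_t\preceq B^2\sum_j\alpha_jA_{t_j}$. So there are functions $w_j$ such that, on the core set,
$$f(x)=\sum_j\alpha_j\int_{-1}^1w_j(\tau)\psi(x,t_j,\tau)\,d\tau,\qquad\sum_j\alpha_j\|w_j\|_{L^2}^2\le B^2.$$
The right side has the form (2), with $\mu_j$ the Haar measure and $\sigma_j(u)=\alpha_j\int_{-1}^1w_j(\tau)1_{u\le\tau}\,d\tau$. By Cauchy–Schwarz, its size is at most $\sqrt2\sum_j\alpha_j\|w_j\|_{L^2}\le2B$.

**Part 3.** Let $\bar f(x)=\mathbb E_gf(gx)$. Whatever the measures $\mu_j$ are,
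$$\bar f(x)=b+\sum_j\mathbb E_g\sigma_j(\langle gx,t_j\rangle).$$
The data distribution is invariant and the loss is convex, so $\mathcal E(f)\ge\mathcal E(\bar f)$.

At most $Jm$ pairs are resolved by some template. Every other pair satisfies
$$|\bar f(x_a)-\bar f(z_a)|\le e^{-d}\eta\cdot e^{d/2}B=Nd^{1/4}e^{-d/2}\le e^{-d/4},$$
since $N\le2e^{d/(32L)}$ and $d$ is large. The two hinge losses on such a pair sum to at least $2-e^{-d/4}$. Averaging over the $N/2$ pairs proves the bound. ∎

## D Technical Tools

**Lemma 4 (Bessel estimates).** *Let $h(w)=\min(w^L,w^{-1/2})$. For integers $l\ge L\ge1$ and $y>0$,*
$$|J_l(y)|\le2l^{-1/3}h\big(ey/(2l)\big).$$
*For all sufficiently large $L$, we also have $\int_2^3|J_L(Lv)|\,dv\ge1/(5\sqrt L)$.*

*Proof.* We use three published inequalities:

- $|J_l(y)|\le(y/2)^l/l!$ [17, §3.31];
- $|J_l(y)|\le y^{-1/3}$ [18];
- $J_l(y)^2\le2/(\pi\sqrt{y^2-l^2})$ for $y>l$ [17, §13.74].

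Put $w=ey/(2l)$. For $w\le1$, the first inequality and $l!\ge\sqrt l\,(l/e)^l$ give $|J_l(y)|\le l^{-1/2}w^L$.

Use the second inequality for $y\le2l$ and the third for $y\ge2l$. In both cases $|J_l(y)|\le(2l)^{1/6}y^{-1/2}\le2l^{-1/3}w^{-1/2}$. This proves the first assertion.

For the second, Debye's formula [17, §8.41] states that
$$J_L(Lv)=\sqrt{\frac2{\pi L}}\,(v^2-1)^{-1/4}\Big(\cos\big(L\vartheta(v)-\tfrac\pi4\big)+o(1)\Big),\qquad\vartheta(v)=\sqrt{v^2-1}-\arccos\frac1v.$$
The error is uniform on $[2,3]$, where the stationary points of $v\sin\theta-\theta$ are uniformly nondegenerate. On this interval $\vartheta'>0$. Using $|\cos|\ge\cos^2$ and the Riemann–Lebesgue lemma,
$$\liminf_{L\to\infty}\sqrt L\int_2^3|J_L(Lv)|\,dv\ge\tfrac12\sqrt{2/\pi}\;8^{-1/4}>\tfrac15.\qquad∎$$

**Theorem 5** ([5, Theorem 3]). *Let $A_1,\dots,A_r$ be positive semidefinite $n\times n$ matrices with sum $A$, and let $\varepsilon\in(0,1)$. There are weights $\alpha_i\ge0$, at most $Cn/\varepsilon^2$ of them nonzero, with $A\preceq\sum_i\alpha_iA_i\preceq(1+\varepsilon)A$.*

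**Theorem 6** (Bernstein's inequality, [19, §2.8]). *Suppose $\mathbb E|X|^n\le\frac{n!}2vb^{n-2}$ for all integers $n\ge2$. Then the average $\bar X$ of $m$ independent copies of $X$ satisfies*
$$\mathbb P(|\bar X-\mathbb EX|\ge u)\le2\exp\Big(-\frac{mu^2}{2(v+bu)}\Big).$$
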